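\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\lP}{\underline{\P}}
\newcommand{\lnu}{\underline{\nu}}
\newcommand{\Cert}{\textsf{Cert}}
\newcommand{\Lookup}{\textsf{Lookup}}
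\newcommand{\Backup}{\textsf{Backup}}
\newcommand{\OFL}{\textsf{OFL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exploiting an Opponent with Few Policies in Markov Games:\\ Tight Limits on Time and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who sees the opponent's policy after each episode of a Markov game can compete with the best fixed policy in hindsight. Liu, Wang and Jin (2022) established this, and also gave an NP-hardness result for an opponent whose number of Markov policies grows with the size of the game. We determine how far that number $M$ can be reduced, and what the problem costs for each $M$.

For fixed $M$ and $c\in(0,1/2]$, regret $K^{1-c}$ over $K$ episodes requires total time $K^{\max\{1,\,c(M-1)/2\}-o(1)}$ under the Strong Exponential Time Hypothesis. We give an algorithm with the same exponent. In particular, $\sqrt K$-regret is attainable in nearly linear time exactly when $M\le 5$. A related exponent governs memory. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time learner that keeps one of $m$ memory states within an episode loses order $m^{-2/(M-1)}$ per episode to the best \emph{memoryless} policy, and this is also tight. Both lower bounds hold for a known game and a known i.i.d.\ opponent. The algorithm handles an unknown game, an adaptive opponent with unknown policies, and history-dependent baselines.
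\end{abstract}

\section{Introduction}

A player who wants to profit from an opponent's mistakes has to aim above the Nash value. A natural target is the reward of the best fixed policy in hindsight. Liu, Wang and Jin \cite{lwj} studied this target in tabular Markov games. They proved that it is statistically out of reach when only the opponent's actions are seen, and that $\sqrt K$-regret is possible when her policy is revealed after each episode.

Their algorithms take exponential time. To explain this, they reduce 3-SAT to a known game in which the opponent draws from a known set of Markov policies, one per clause \cite[Theorem 9]{lwj}. The reduction says nothing about an opponent with two, three or ten policies. Yet a small repertoire is what makes an opponent worth modeling, and the example that motivates \cite{lwj} has just two policies, rock and paper. This leads to the following question:
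\begin{center}
\textbf{How much computation does it take to exploit an opponent who has only $M$ Markov policies?}
\end{center}
We answer it for every fixed $M$, for both running time and memory.

\paragraph{Running time.} Under the Strong Exponential Time Hypothesis (SETH), every learner with regret $K^{1-c}$ needs total time $K^{c(M-1)/2-o(1)}$ (Theorem~\ref{thm:time}). The game is deterministic, with four states and two actions per player. It follows that the hardness result of \cite{lwj} persists when $M$ grows arbitrarily slowly with the horizon (Corollary~\ref{cor:unbounded}).

\paragraph{Memory.} To compete with Markov policies, the \textsf{OP-EXP3} algorithm of \cite{lwj} plays a Markov policy in each episode. We prove that no polynomial-time learner can do the same, already for $M=2$ and horizon five, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More generally, a polynomial-time learner with $m$ memory states suffers regret $\Omega(m^{-2/(M-1)}K)$ against the best Markov policy (Theorem~\ref{thm:memory}). Memory is thus statistically unnecessary but computationally indispensable.

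\paragraph{A matching algorithm.} We give one algorithm that meets both bounds (Theorem~\ref{thm:upper}). It does not know the transitions or the opponent's policies in advance, and it competes with all history-dependent policies. So neither exponent can be raised, and for unrestricted learners the hardness result of \cite{lwj} fails for every constant $M$.

\medskip
Table~\ref{tab} collects these results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Learner} & \textbf{Quantity} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline\hline
Unrestricted & Time for regret $K^{1-c}$ & $K^{\max\{1,c(M-1)/2\}-o(1)}$ & $\tilde\cO(K^{\max\{1,c(M-1)/2\}})$\\ \hline
Poly-time, $m$ states & Regret per episode & $\Omega(m^{-2/(M-1)})$ & $\cO(m^{-2/(M-1)})+\tilde\cO(K^{-1/2})$\\ \hline
\end{tabular}
\caption{Results for fixed $M$ and $m$. The first lower bound assumes SETH and the second assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Lower bounds use Markov baselines. Upper bounds use general baselines and omit factors polynomial in the size of the game.}\label{tab}
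\end{table}

\section{Related Work}

\paragraph{Computational hardness of no-regret learning.} Hardness is known for MDPs with adversarial transitions \cite{abbasi,brown} and for Markov games \cite{bai,fgk}, with no constant bound on the number of environments or opponent policies. The closest result is \cite[Theorem 9]{lwj}. In its instance the opponent's action is the index of a clause. A history-dependent learner can read that index after one step and satisfy that clause alone, so the argument as written covers learners that play Markov policies. Corollary~\ref{cor:unbounded} covers all learners, and our other results show that the two kinds of learner differ sharply when $M$ is constant. We know of no earlier tight exponent for time or memory in this problem.

\paragraph{Hidden opponent policies.} Without revealed policies, competing with the best policy in hindsight takes exponentially many episodes \cite{tian,lwj}. Recent work weakens the benchmark \cite{liu26} or confines the adversary to a few steps \cite{slm}. The obstacles there are statistical. None of them is present in our lower bounds, where the learner is given the whole model.

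\paragraph{Planning in latent MDPs.} An i.i.d.\ opponent induces a latent, or multi-model, MDP \cite{steimle,kwon}. Planning in such models is hard in general \cite{steimle} and becomes easier under separation assumptions \cite{chen}. Raskin and Sankur \cite{rs} prove NP-hardness of quantitative reachability with two environments by encoding a partition problem in products of probabilities. Our hard games use the same principle in $M-1$ dimensions, with a gap large enough for a no-regret learner to detect. Mannor and Tsitsiklis \cite{mt} study the related task of making a cumulative reward deterministic, and find that its complexity depends on what the policy may remember. That a richer output class can make learning tractable goes back to Pitt and Valiant \cite{pv}.

\paragraph{Approximating convex value functions.} Representing policies by value vectors is classical for POMDPs \cite{ss}, as is discretizing the belief simplex \cite{lovejoy}. A uniform grid of mesh $\epsilon$ has order $\epsilon^{-(M-1)}$ points, and already gives polynomial-time approximate planning for fixed $M$. The halved exponent comes from the approximation of convex bodies \cite{dudley,bi}. Such approximations, including those of Minkowski sums, can be computed in nearly optimal time in fixed dimension \cite{afm}. Our tables adapt Dudley's nearest-point construction. We build and query them with the accuracy certificates of \cite{nor}, which keeps the overhead polylogarithmic and the errors additive over the horizon. The online step is an instance of response-based approachability and defensive forecasting \cite{blackwell,bs,vts}.

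\section{Preliminaries}

We use the episodic model of \cite{lwj}. A game is a tuple $(\cS,\cA_{\max}\times\cA_{\min},H,\P,r)$ with $S$ states, $A$ action pairs and a fixed initial state $s_1$. At step $h$ the learner and the opponent simultaneously choose $a_h$ and $b_h$. Both actions are then observed, the learner earns $r_h(s_h,a_h,b_h)\in[0,1]$, and $s_{h+1}\sim\P_h(\cdot\mid s_h,a_h,b_h)$. The reward function is known. We write $\Delta_M$ for the probability simplex in $\R^M$ and $e_i$ for the standard basis vectors.

\paragraph{Policy and value.} A \emph{general} policy may depend on the whole history of the episode. An \emph{$m$-state} policy keeps a memory $z_h\in[m]$. It draws $z_1$ from a fixed distribution, $a_h$ from a distribution determined by $(h,s_h,z_h)$, and $z_{h+1}$ from one determined by $(h,s_h,z_h,a_h,b_h,s_{h+1})$. \emph{Markov} policies are the case $m=1$. By drawing all random choices in advance, we can write any $m$-state policy as a mixture of deterministic $m$-state policies. The expected total reward of $\mu$ against $\nu$ is $V^{\mu\times\nu}$.

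\paragraph{Learning objective.} The opponent has a set $\Psi^\star=\{\nu^{(1)},\dots,\nu^{(M)}\}$ of Markov policies, where $M\ge2$. In episode $k$ the learner picks $\mu^k$ and the opponent picks $\nu^k\in\Psi^\star$, both possibly depending on the past. The policy $\nu^k$ is revealed when the episode ends. For a baseline class $\Phi^\star$,
\[
\Reg_{\Phi^\star}(K)=\max_{\mu\in\Phi^\star}\sum_{k=1}^K\big(V^{\mu\times\nu^k}-V^{\mu^k\times\nu^k}\big).
\]
We drop the subscript when $\Phi^\star$ contains all general policies. Our lower bounds concern a special case.

\begin{definition}[Benign setting]
The learner receives the game, $\Psi^\star$ and $K$ as input. The policies $\nu^k$ are drawn independently and uniformly from $\Psi^\star$. The baseline is the class of Markov policies. We write $J(\mu)=\frac1M\sum_iV^{\mu\times\nu^{(i)}}$.
\end{definition}

\paragraph{Computational model.} All data are rational, and $n$ is the bit length of the tables that describe the game and $\Psi^\star$. In particular $n\ge\max\{S,A,H,M\}$. Learners are randomized random-access machines. \emph{Running time} means the total over all $K$ episodes, including preprocessing and the choice of actions. A restriction to $m$-state policies does not limit what the learner stores between episodes.

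We use the usual hypotheses in their versions for bounded-error randomized algorithms. ETH states that for some $\varepsilon>0$, 3-SAT on $v$ variables cannot be solved in time $\cO(2^{\varepsilon v})$. SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $\cO(2^{(1-\varepsilon)v})$.

\section{Results for the Benign Setting}\label{sec:lower}

All of our lower bounds come from one family of games, in which the learner must make a sum of vectors vanish. Let $d=M-1$. For $x\in\R^d$ write $\hat x=(x_1,\dots,x_d,-\sum_jx_j)\in\R^M$.

\begin{definition}[Test game]\label{def:test}
The opponent has two actions, \textsf{pass} and \textsf{stop}. Her first \textsf{stop} gives the learner reward $1$ and leads to an absorbing state $\bot$. There is no other reward and no other way to reach $\bot$. Exactly $\ell$ of the $H$ steps are \emph{tests}. At a test step $h$, each state $s\ne\bot$ has a \emph{label} $x_h(s)\in\R^d$ with $\|x_h(s)\|_1\le1/\ell$, and
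\[
\nu^{(i)}_h(\textsf{pass}\mid s)=\exp\big(\hat x_h(s)_i-1/\ell\big).
\]
Everywhere else, all $M$ policies pass.
\end{definition}

The \emph{free run} of a policy is its trajectory against an opponent who always passes. Let $X$ be the sum of the $\ell$ labels along the free run, and let $J^\star=1-1/e$.

\begin{proposition}[Exploiting $M$ policies requires balancing $M-1$ coordinates]\label{prop:test}
In a test game, every general policy $\mu$ satisfies
\[
J(\mu)\le J^\star-\frac{\E\|X\|_2^2}{9M}.
\]
If $X=0$ almost surely, then $J(\mu)=J^\star$.
\end{proposition}

Along any path, the $M$ probabilities of passing every test have the same product $e^{-M}$. Their average is therefore smallest when they are equal, and an imbalance is penalized quadratically. Watching the opponent does not help, because the game is over as soon as she does anything but pass.

This explains the exponent. Accuracy $\epsilon$ in value resolves each of the $M-1$ coordinates to precision $\sqrt\epsilon$, and so singles out one of about $\epsilon^{-(M-1)/2}$ possible sums. The proof is in Appendix~\ref{app:test}.

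\subsection{Learners playing general policies}

\begin{theorem}\label{thm:time}
Assume SETH, and fix $M\ge2$ and $c\in(0,1/2]$. Suppose a learner in the benign setting has expected regret at most $\poly(n)\cdot K^{1-c}$ and running time at most $\poly(n)\cdot K^\theta$. Then
\[
\theta\ge\max\{1,\ c(M-1)/2\}.
\]
This holds even for one fixed deterministic game with four states and two actions per player, where only $H$ and $\Psi^\star$ vary.
\end{theorem}

The polynomials may depend on $M$ in any way. Since the bound is continuous in $c$, it also applies when the regret has extra logarithmic factors. For $\sqrt K$-regret it says that six policies force time $K^{5/4-o(1)}$ and nine force time $K^{2-o(1)}$.

In the proof, the learner's actions select a subset of a Subset Sum instance, and the digits of each item are spread over the $M-1$ coordinates. We then apply the SETH lower bound of Abboud, Bringmann, Hermelin and Shabtay \cite{abhs}. See Appendix~\ref{app:time}, which also proves the next statement.

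\begin{corollary}\label{cor:unbounded}
Let $g$ be any nondecreasing unbounded function and let $c>0$. Under ETH, no learner running in time $\poly(n,K)$ has expected regret $\poly(n)\cdot K^{1-c}$ on all benign instances with $M\le g(H)$. For $g(H)=H$ it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{corollary}

\subsection{Learners playing finite-memory policies}

We now allow any polynomial running time and limit the memory used within an episode. With unlimited time this restriction costs nothing, because \textsf{OP-EXP3} has $\sqrt K$-regret with $m=1$ \cite[Theorem 6]{lwj}.

\begin{theorem}\label{thm:memory}
Fix $M\ge2$, $m\ge1$ and $c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner that runs in time $\poly(n,K)$ and plays only $m$-state policies has expected regret at most
\[
2^{-19}M^{-3}\,m^{-2/(M-1)}\,K+\poly(n)\cdot K^{1-c}
\]
on all benign instances with $H=5$.
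\end{theorem}

Thus two opponent policies defeat every efficient learner with constant memory, although the baseline has no memory at all.

The game has two tests. The learner's first move determines a vector, the state then forgets that vector, and the second move has to cancel it. A policy built from a solution of a Label Cover instance can predict the vector from the current state. If the instance is far from satisfiable, the vector is nearly uniform given that state, and must be remembered. The proof is in Appendix~\ref{app:memory}.

Against general baselines the same exponent holds unconditionally, and $m$ may grow with $K$.

\begin{proposition}\label{prop:uncond}
For all $M\ge2$ and $m\ge1$ there is a four-state test game with $H=\cO(M+\log m)$ in which every learner that plays $m$-state policies has $\E[\Reg(K)]\ge m^{-2/(M-1)}K/(72MH^2)$ against the uniform i.i.d.\ opponent.
\end{proposition}

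The proof is in Appendix~\ref{app:uncond}.

\section{Results for Unknown Games and Adaptive Opponents}\label{sec:upper}

We now show that the exponents above are optimal. The learner knows $M$ but neither $\P$ nor $\Psi^\star$, and the opponent chooses from $\Psi^\star$ adaptively. We number her policies in order of first appearance.

\subsection{Tabulating best responses}

\paragraph{Optimistic model.} Put $\tilde r=(r-1)/H\le0$. A \emph{model} consists of a sub-stochastic kernel $\lP$ and, for each $i\in[M]$, a table $\lnu^{(i)}$. This table equals $\nu^{(i)}$ if that policy has appeared and is zero otherwise. Missing probability mass ends the episode. Since $\tilde r\le0$, this can only help the learner.

The \emph{value vector} of a policy started at $(h,s)$ lies in $[-1,0]^M$. Its $i$th coordinate is the expected sum of $\tilde r$ under $\lP$ and $\lnu^{(i)}$. For $w\in\R^M_{\ge0}$, let $f_{h,s}(w)$ be the maximum of $\ip{\alpha}{w}$ over the value vectors $\alpha$ of general policies. Set $w^b_i=w_i\,\lnu^{(i)}_h(b\mid s)$. A general policy chooses its continuation separately for each $(b,s')$, so
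\begin{equation}\label{eq:bellman}
f_{h,s}(w)=\max_a\sum_b\Big[\tilde r_h(s,a,b)\|w^b\|_1+\sum_{s'}\lP_h(s'\mid s,a,b)f_{h+1,s'}(w^b)\Big],\qquad f_{H+1,s}\equiv0.
\end{equation}

\paragraph{Certificates.} We rely on one known primitive \cite{nor,evi}. It requires neither continuity nor monotonicity. Appendix~\ref{app:cert} recalls the proof.

\begin{lemma}\label{lem:cert}
Let $\cD$ be $\Delta_M$ or $[-1,0]^M$, let $R\ge1\ge\zeta>0$, and let $G:\cD\to[-R,R]^M$ be any map with rational values. There is a procedure $\Cert(G,\cD,\zeta)$ that evaluates $G$ at $\poly(M,\log(R/\zeta))$ points and returns a distribution $p$ on them with
\[
\E_{u\sim p}\ip{G(u)}{u-u'}\le\zeta\qquad\text{for all }u'\in\cD.
\]
The points and weights are dyadic with $\poly(M,\log(R/\zeta))$ bits. The remaining work is polynomial in this quantity and in the bit length of the values of $G$.
\end{lemma}

\paragraph{Tables.} Given $\epsilon\in(0,1]$, set $\zeta=\epsilon/(4H)$, $q=\lceil\sqrt{MH/(8\epsilon)}\,\rceil$ and
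\[
\cZ=\big(\tfrac1q\Z\cap[-2,2]\big)^{M-1}\times\{0\},\qquad|\cZ|=(4q+1)^{M-1}\le m_\epsilon:=(25MH/\epsilon)^{(M-1)/2}.
\]
For each $(h,s)$ we keep a table indexed by $\cZ$. Entry $z$ holds a belief $w_z\in\Delta_M$, a value vector $\alpha_z$, and a distribution over \emph{rules}. A rule specifies an action and, for each $(b,s')$, a distribution over the entries of table $(h+1,s')$.

The index $z$ approximates the \emph{sum} of a belief and its optimal value vector, up to a multiple of the all-ones vector. This choice of index is what allows a mesh of order $\sqrt\epsilon$. The tables are filled for $h=H,\dots,1$ by three procedures.

\begin{itemize}
\item $\Lookup(h,s,y)$, for $y\in\Delta_M$. For $g\in[-1,0]^M$, obtain $z(g)\in\cZ$ from $g+y$ by subtracting its last coordinate from every coordinate and rounding to the nearest grid point. Let
\[
p=\Cert\big(g\mapsto w_{z(g)}-y,\ [-1,0]^M,\ \zeta\big).
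\]
Return the law of $z(g)$ under $p$ and the vector $\E_p\,\alpha_{z(g)}$. At step $H+1$ the returned vector is $0$.

\item $\Backup(h,s,w)$, for $w\in\Delta_M$. For each $(b,s')$, call $\Lookup(h+1,s',w^b/\|w^b\|_1)$, using an arbitrary belief if $w^b=0$. Denote the results by $\kappa_{b,s'}$ and $\alpha_{b,s'}$. For each action $a$ define
\[
\alpha^a(i)=\sum_b\lnu^{(i)}_h(b\mid s)\Big[\tilde r_h(s,a,b)+\sum_{s'}\lP_h(s'\mid s,a,b)\,\alpha_{b,s'}(i)\Big].
\]
For an action $a$ maximizing $\ip{\alpha^a}{w}$, return the rule $(a,\{\kappa_{b,s'}\})$ and the vector $\alpha^a$.

\item $\textsf{Fill}(h,s,z)$. Let $\alpha(w)$ be the vector returned by $\Backup(h,s,w)$, and let
\[
p=\Cert\big(w\mapsto\alpha(w)+w-z,\ \Delta_M,\ \zeta\big).
\]
Store $w_z=\E_p\,w$, $\alpha_z=\E_p\,\alpha(w)$, and the distribution of the returned rules under $p$.
\end{itemize}

Each entry defines a $|\cZ|$-state policy: draw a rule, play its action, and move to the entry that the rule draws for the observed $(b,s')$. By backward induction, $\alpha_z$ is exactly the value vector of this policy.

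\begin{proposition}\label{prop:table}
For every $y\in\Delta_M$, the vector $\alpha$ returned by $\Lookup(1,s_1,y)$ satisfies $\ip{\alpha}{y}\ge f_{1,s_1}(y)-\epsilon$.
\end{proposition}

The proof is in Appendix~\ref{app:table}.

\subsection{Learning with the tables}

\paragraph{Algorithm.} Exponential weights over a table would touch every entry in every episode. \textbf{O}ptimistic \textbf{F}orecast and \textbf{L}ookup (\OFL, Algorithm~\ref{alg}) avoids this cost by forecasting the opponent's policy and looking up a response. As in \cite{lwj}, the model is refreshed only when a counter doubles or a new policy appears.

Let $\iota=\lceil\log(4S^2AHK/\delta)\rceil$. When the visit count of $(h,s,a,b)$ reaches a power of two $N$, we set
\begin{equation}\label{eq:lcb}
\lP_h(s'\mid s,a,b)=\max\big\{0,\ \hat p-2\sqrt{\hat p\,\iota/N}\big\},
\end{equation}
rounded down to a multiple of $1/(SK)$. Here $\hat p$ is the empirical frequency of $s'$ in those $N$ visits.

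\begin{algorithm}[h]
\caption{Optimistic Forecast and Lookup}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{initialize:} $\lP=0$, $\lnu^{(i)}=0$ for all $i$, $U=0\in\R^M$, $W=0\in\R$; fill the tables
\FOR{$k=1,\dots,K$}
\STATE let $\alpha^k(w)$ denote the vector returned by $\Lookup(1,s_1,w)$
\STATE $p^k\leftarrow\Cert\big(w\mapsto-U-W\alpha^k(w),\ \Delta_M,\ 1/2\big)$
\STATE play the policy $\mu^k$ whose initial entry is drawn from $\Lookup(1,s_1,w)$, where $w\sim p^k$
\STATE observe $\nu^k$ and let $i_k$ be its index
\STATE $U\leftarrow U+\E_{w\sim p^k}[e_{i_k}-w]$ and $W\leftarrow W+\E_{w\sim p^k}\ip{\alpha^k(w)}{e_{i_k}-w}$
\IF{$\nu^k$ is new or some visit count has just reached a power of two}
\STATE update $\lnu^{(i_k)}$, update $\lP$ by \eqref{eq:lcb}, and refill the tables
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee.}

\begin{theorem}\label{thm:upper}
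For every $\epsilon\in(0,1]$, \OFL\ plays policies with at most $m_\epsilon=(25MH/\epsilon)^{(M-1)/2}$ states and runs in time $\poly(n,\log\frac K{\epsilon\delta})\cdot(K+m_\epsilon)$. With probability at least $1-\delta$,
\[
\Reg(K)\le\epsilon HK+\cO\big(\sqrt{H^2MK}+\sqrt{H^4S^2AK\iota}\big).
\]
If the game is known, taking $\lP=\P$ removes the last term, and the bound then holds with probability one.
\end{theorem}

Choosing $\epsilon=K^{-c}$ matches Theorem~\ref{thm:time}. Under SETH, $\sqrt K$-regret is therefore attainable in time $\poly(n)\cdot K^{1+o(1)}$ if and only if $M\le5$.

Choosing $\epsilon=25MH\,m^{-2/(M-1)}$ gives $m$-state policies and a linear term $25MH^2m^{-2/(M-1)}K$. (If this $\epsilon$ exceeds one, that regret bound is trivial.) This matches Theorem~\ref{thm:memory} and Proposition~\ref{prop:uncond} up to factors polynomial in $M$ and $H$.

The forecaster is never restarted. As a by-product, the terms $\sqrt{MSAH^3K}+\sqrt{M^2H^2K}$ in \cite[Theorem 7]{lwj} improve to $\sqrt{MH^2K}$ in our setting. The proof of Theorem~\ref{thm:upper} is in Appendix~\ref{app:upper}.

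\paragraph{Deterministic opponents.} Our lower bounds need the opponent to randomize within an episode. If her policies are deterministic, as in the hard instance of \cite{lwj}, every vector reached from $w$ in \eqref{eq:bellman} is the restriction of $w$ to a subset of $[M]$. Dynamic programming over subsets then gives an exact best response in time $2^M\poly(n,\log K)$. Using it in place of $\Lookup$ gives $\sqrt K$-regret in nearly linear time for every fixed $M$.

\section{Conclusion}

Against an opponent with $M$ Markov policies, the price of regret $\epsilon$ per episode is $\epsilon^{-(M-1)/2}$. Under SETH this is the necessary running time, beyond the time spent playing. Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ it is, for each fixed $\epsilon$, the number of memory states that an efficient learner needs. Hardness of no-regret learning thus begins at two opponent policies for learners that play Markov policies, and at any unbounded number for general learners.

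Two questions remain. We do not know whether the factor $H^{(M-1)/2}$ in our running time is necessary. We also do not know whether Theorem~\ref{thm:memory}, with its Markov baseline, extends to $m$ growing polynomially in $K$.

\appendix

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:test}}\label{app:test}

Since $|\hat x_i|\le\|x\|_1\le1/\ell$, the pass probabilities in Definition~\ref{def:test} are at most one, and $|\hat X_i|\le1$.

Consider a complete trajectory with no \textsf{stop}. The factors of its probability that come from $\mu$ and $\P$ are the same as in the free run. Under $\nu^{(i)}$ the opponent contributes the additional factor $\exp(\hat X_i-1)$. Summing over these trajectories gives
\[
V^{\mu\times\nu^{(i)}}=1-e^{-1}\,\E\exp(\hat X_i),
\]
where the expectation is over the free run. If $X=0$, this equals $J^\star$.

For $t\ge-1$ we have $e^t\ge1+t+t^2/2+t^3/6\ge1+t+t^2/3$. The coordinates of $\hat X$ sum to zero, so
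\[
\frac1M\sum_i\exp(\hat X_i)\ge1+\frac{\|\hat X\|_2^2}{3M}\ge1+\frac{\|X\|_2^2}{3M}.
\]
The claim follows from $3e<9$.\qed

\subsection{From low regret to a decision procedure}

\begin{lemma}\label{lem:decide}
Let $\gamma\in(0,1]$ and $K\ge128/\gamma^2$. Consider a test game for which one of the following holds.
\begin{itemize}
\item[] \textsc{Yes}: some Markov policy has $J(\mu)=J^\star$.
\item[] \textsc{No}: every policy that the learner may play has $J(\mu)\le J^\star-\gamma$.
\end{itemize}
Round each pass probability to a dyadic number within $\gamma/(64H)$ of it. If the learner's expected regret on the rounded benign instance is at most $\gamma K/64$, then one simulation of $K$ episodes identifies the case with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $J'$ be the average value after rounding. Coupling the opponent's actions shows that $|J'(\mu)-J(\mu)|\le\gamma/64$ for every $\mu$. Let $Y$ be the total reward in the simulation. We answer \textsc{Yes} when $Y>(J^\star-3\gamma/4)K$.

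Given the past and $\mu^k$, the reward of episode $k$ is Bernoulli with mean $J'(\mu^k)$. So $Y-\sum_kJ'(\mu^k)$ has mean zero and variance at most $K/4$. By Chebyshev's inequality, its absolute value is at most $\gamma K/8$ with probability at least $7/8$. On that event,
\[
\Big|Y-\sum_kJ(\mu^k)\Big|\le\frac{9\gamma K}{64}<\frac{\gamma K}4,
\]
and the answer is correct in the \textsc{No} case.

In the \textsc{Yes} case, let $\mu^\star$ be the Markov policy in the hypothesis. Since $\nu^k$ is independent of $\mu^k$, the expected regret is at least $\E\sum_k(J'(\mu^\star)-J'(\mu^k))$. Hence $D=\sum_k(J^\star-J(\mu^k))$ has $\E D\le3\gamma K/64$. Proposition~\ref{prop:test} gives $D\ge0$, so $D<\gamma K/2$ with probability at least $29/32$. The answer is correct with probability at least $29/32-1/8>3/4$.
\end{proof}

Suppose a regret bound contains a term $P(n)K^{1-c}$, where $P\ge1$ is a polynomial and, without loss of generality, $c\le1/2$. We will always use
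\begin{equation}\label{eq:K}
K=\big\lceil(128P(n)/\gamma)^{1/c}\big\rceil.
\end{equation}
Then $K\ge128/\gamma^2$ and $P(n)K^{1-c}\le\gamma K/128$. The rounded probabilities have $\cO(\log(H/\gamma))$ bits, so $n$ does not depend on $K$.

\subsection{Proofs of Theorem~\ref{thm:time} and Corollary~\ref{cor:unbounded}}\label{app:time}

Subset Sum asks whether some subset of $\ell_0$ given positive integers, each at most $T$, sums to $T$. The main theorem of \cite{abhs} states that, under SETH, for every $\varepsilon>0$ there is an $\varepsilon'>0$ such that Subset Sum has no algorithm with running time $\cO(T^{1-\varepsilon}2^{\varepsilon'\ell_0})$. It is proved by a reduction from $k$-SAT, which applies equally to bounded-error algorithms. In particular, it excludes time $T^{1-\varepsilon}\poly(\ell_0,\log T)$.

\paragraph{Step 1: splitting the digits.} Let $B=\lfloor T^{1/d}\rfloor+1$, so that $T<B^d$. Write the items and the target as base-$B$ digit vectors $u_1,\dots,u_{\ell_0},t\in\{0,\dots,B-1\}^d$, with the least significant digit first. Form $\ell=d\ell_0+1$ pairs $(y_j(0),y_j(1))$ of vectors in $\Z^d$:
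\begin{itemize}
\item the pair $(0,u_j)$ for each item;
\item $\ell_0$ copies of the pair $(0,\ e_{\rho+1}-Be_\rho)$ for each $\rho\in[d-1]$;
\item the pair $(-t,-t)$.
\end{itemize}
Every vector has $\ell_1$-norm at most $MB$.

We claim that the instance has a solution if and only if $\sum_jy_j(a_j)=0$ for some $a\in\{0,1\}^\ell$. Given such an $a$, take the inner product with $(1,B,\dots,B^{d-1})$. The vectors of the second kind contribute zero, so the selected items sum to $T$. Conversely, add the items of a solution in base $B$. The carry out of position $\rho$ lies in $\{0,\dots,\ell_0\}$, and there is no carry out of position $d$. Selecting that many copies of $e_{\rho+1}-Be_\rho$ makes every coordinate vanish.

\paragraph{Step 2: the game.} The states are $\textsf{choose}$, $\textsf{test}_0$, $\textsf{test}_1$ and $\bot$, and $H=2\ell$. Play starts at $\textsf{choose}$. As long as the opponent passes, action $a\in\{0,1\}$ leads from $\textsf{choose}$ to $\textsf{test}_a$, and either action leads from a test state back to $\textsf{choose}$. Step $2j$ is a test, at which $\textsf{test}_a$ has label $y_j(a)/(\ell MB)$. The labels affect only the opponent's policies, so the transitions and rewards are the same for all instances.

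If the instance has a solution, the Markov policy that plays $a_j$ at step $2j-1$ has $X=0$. Otherwise $\ell MB\cdot X$ is a nonzero integer vector on every free run. By Proposition~\ref{prop:test}, every general policy then has $J\le J^\star-\gamma$, where
\[
\gamma=\frac1{9M^3\ell^2B^2}.
\]

\paragraph{Step 3: the running time.} The learner acts in each episode, so $\theta\ge1$. Choose $K$ by \eqref{eq:K}. We have $n=\poly(M,\ell_0,\log T)$ and $B\le2T^{1/d}$, so
\[
K\le T^{2/(cd)}\poly(M,\ell_0,\log T).
\]
Simulating the game and the opponent takes time $K\cdot\poly(n,\log K)$. By Lemma~\ref{lem:decide}, we decide Subset Sum with bounded error in time
\begin{equation}\label{eq:sstime}
T^{2\theta/(c(M-1))}\cdot\poly(M,\ell_0,\log T).
\end{equation}
Under SETH the exponent of $T$ cannot be less than one. This proves Theorem~\ref{thm:time}.\qed

\paragraph{Proof of Corollary~\ref{cor:unbounded}.} A learner as in the corollary gives \eqref{eq:sstime} with one $\theta\ge1$ for all $M$, provided that $M\le g(H)$. For fixed $M$ we can ensure this condition by appending a constant number of pairs $(0,0)$. Taking $M$ large then solves Subset Sum in time $T^\varepsilon\poly(\ell_0,\log T)$ for any $\varepsilon>0$.

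The textbook reduction from 3-SAT produces instances in which $\ell_0$ and $\log T$ are linear in the number of variables and clauses. By the sparsification lemma \cite{ipz}, this contradicts ETH.

For $g(H)=H$, take $d=\lfloor\log_2T\rfloor+1$. Then $M\le H$ and $T^{1/d}<2$, so \eqref{eq:sstime} is polynomial in the input length. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$, where $u$ is the left endpoint. An assignment $\sigma$ of symbols to vertices satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The PCP and parallel repetition theorems \cite{almss,raz} give the following. For every $\delta_0>0$ there is an alphabet of constant size for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\delta_0$ fraction can be.

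Set
\[
\delta_0=\frac1{16m},\qquad q=\big\lceil(2m)^{1/d}\big\rceil\le4m^{1/d},\qquad Q=\{0,\dots,q-1\}^d.
\]
Then $|Q|\ge2m$.

\paragraph{The game.} We describe the free run of a test game with $\ell=2$ and $H=5$.
\begin{enumerate}
\item The game moves to a left vertex $u$, drawn with probability proportional to its degree.
\item The learner plays a symbol $\tau\in\Sigma$. The game draws a uniform edge $e=(u,v)$ at $u$ and an independent uniform function $\phi:\Sigma\to Q$. It moves to the state $(v,\phi,y)$, where $y=\phi(\pi_e(\tau))$.
\item This step is a test with label $y/(2dq)$. The next state is $(v,\phi)$.
\item The learner plays some $y'\in Q$, and the next state is $y'$.
\item This step is a test with label $-y'/(2dq)$.
\end{enumerate}
The learner's action set is $\Sigma\cup Q$. An action of the wrong kind is read as a fixed default, and actions at steps 1, 3 and 5 have no effect. Since $\Sigma$ and $Q$ have constant size, the game has polynomial size. Both labels have $\ell_1$-norm at most $1/2$, and $X=(y-y')/(2dq)$.

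\paragraph{Completeness.} Suppose $\sigma$ satisfies every edge. The Markov policy that plays $\sigma(u)$ at $u$ and $\phi(\sigma(v))$ at $(v,\phi)$ has $X=0$.

\paragraph{Soundness.} Suppose no assignment satisfies more than a $\delta_0$ fraction of the edges. It suffices to bound $J$ for deterministic $m$-state policies. Fix one. In its free run the history before step 2 is determined by $u$, so the symbol played is a function $\sigma(u)$. At $(v,\phi)$ the policy plays from a set $L_{v,\phi}\subseteq Q$ of size at most $m$, with one element for each memory state.

The edge $e$ is uniform. Let $p_v$ be the law of $\pi_e(\sigma(u))$ given $v$. Assigning each $v$ its most likely symbol satisfies a fraction $\E_v\|p_v\|_\infty$ of the edges. Hence
\[
\E_v\|p_v\|_2^2\le\E_v\|p_v\|_\infty\le\delta_0.
\]
We now use the computation behind the leftover hash lemma \cite{ill}. The law of $y$ given $(v,\phi)$ is
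\[
p_{v,\phi}(y)=\sum_{\tau\in\Sigma}p_v(\tau)\,\mathbf 1[\phi(\tau)=y].
\]
Over the choice of $\phi$, each coordinate has mean $1/|Q|$ and variance at most $\|p_v\|_2^2/|Q|$. Writing $p_0$ for the uniform law on $Q$, we get $\E\|p_{v,\phi}-p_0\|_2^2\le\delta_0$. By Cauchy--Schwarz,
\[
\Pr[y=y']\le\E\,p_{v,\phi}(L_{v,\phi})\le\frac m{|Q|}+\sqrt m\;\E\|p_{v,\phi}-p_0\|_2\le\frac12+\sqrt{m\delta_0}=\frac34.
\]
When $y\ne y'$ we have $\|X\|_2\ge1/(2dq)$. Proposition~\ref{prop:test} now gives $J\le J^\star-\gamma$, where
\[
\gamma=\frac1{144Md^2q^2}\ge\frac{m^{-2/d}}{2304M^3}.
\]

\paragraph{Conclusion.} Since $128\cdot2304<2^{19}$, the linear term in the assumed regret bound is at most $\gamma K/128$. With $K$ as in \eqref{eq:K}, so is the other term. This $K$ is polynomial in $n$. Lemma~\ref{lem:decide} therefore decides the gap problem in randomized polynomial time, and $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

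\subsection{Proof of Proposition~\ref{prop:uncond}}\label{app:uncond}

Let $q$ be the least power of two with $q^d\ge2m$, so that $q\le4m^{1/d}$. Use the four-state game of Appendix~\ref{app:time} with $\ell=2d\log_2q$ tests and $H=2\ell$, and make one change. In the first half, $\textsf{choose}$ leads to a uniformly random test state, whatever the learner plays.

Index the tests in each half by pairs $(j,t)$ with $j\in[d]$ and $0\le t<\log_2q$. Give $\textsf{test}_a$ the label $a2^te_j/(\ell q)$ in the first half and the negative of this label in the second. Then $X=(y-y')/(\ell q)$, where $y$ is uniform on $\{0,\dots,q-1\}^d$ and the learner chooses the binary digits of $y'$.

A general policy can copy $y$ and obtain $J^\star$. For a deterministic $m$-state policy, the second half of the free run is determined by the memory at its start. So $y'$ takes at most $m$ values, and $\Pr[y\ne y']\ge1/2$. By Proposition~\ref{prop:test}, every $m$-state policy has
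\[
J^\star-J\ge\frac1{18M\ell^2q^2}\ge\frac{m^{-2/d}}{72MH^2}.
\]
Since $\nu^k$ is independent of $\mu^k$, summing over episodes proves the claim.\qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Run the finite-precision ellipsoid method \cite{gls} in the affine hull of $\cD$, starting from an ellipsoid that contains $\cD$. If the center $u$ lies outside $\cD$, cut with a violated facet. Otherwise evaluate $G(u)$ and cut with the constraint
\[
\ip{G(u)}{u-u'}\ge\zeta/4
\]
on $u'$, which the center violates. If the left side vanishes on the whole affine hull, we simply return the point mass at $u$.

Put $t=\zeta/(4MR)$. After $\poly(M,\log(R/\zeta))$ iterations, the ellipsoid has volume less than $t^{\dim\cD}\,\mathrm{vol}(\cD)$. Suppose some $u^\star\in\cD$ had $\ip{G(u)}{u-u^\star}\ge\zeta/2$ at every evaluated point $u$. The set $\cD$ has $\ell_1$-diameter at most $M$, so all of $u^\star+t(\cD-u^\star)$ would satisfy every cut. This contradicts the volume bound.

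Hence $\max_{u'\in\cD}\min_u\ip{G(u)}{u-u'}<\zeta/2$, where $u$ ranges over the evaluated points. By the minimax theorem, some distribution on these points has the required property with $\zeta/2$ in place of $\zeta$. Linear programming finds it. Rounding its weights to a dyadic distribution within $\ell_1$-distance $\zeta/(2MR)$ adds at most $\zeta/2$.\qed

\subsection{Proof of Proposition~\ref{prop:table}}\label{app:table}

Call a procedure at $(h,s)$ \emph{$\eta$-accurate} if, on every input $w\in\Delta_M$, it returns a vector $\alpha$ with $\ip\alpha w\ge f_{h,s}(w)-\eta$. At step $H+1$, $\Lookup$ is $0$-accurate. We show that each earlier step adds at most $\epsilon/H$ to the error.

\paragraph{Step 1: $\Backup$ loses nothing.} Suppose $\Lookup$ is $\eta$-accurate at every state of step $h+1$. By homogeneity,
\[
\ip{\alpha_{b,s'}}{w^b}\ge f_{h+1,s'}(w^b)-\eta\|w^b\|_1.
\]
Take an action $a$ that attains the maximum in \eqref{eq:bellman}. The kernel $\lP$ is sub-stochastic and $\sum_b\|w^b\|_1\le1$, so $\ip{\alpha^a}w\ge f_{h,s}(w)-\eta$. Thus $\Backup$ is $\eta$-accurate at $(h,s)$.

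\paragraph{Step 2: an inequality for each entry.} Write $f=f_{h,s}$, which is convex. Fix $z\in\cZ$ and let $p$ be the distribution computed by $\textsf{Fill}$. For every $y\in\Delta_M$, Lemma~\ref{lem:cert} gives $\E_p\ip{\alpha(w)+w-z}{w-y}\le\zeta$. After rearranging,
\[
\ip{\alpha_z}y\ge\E_p\big[\ip{\alpha(w)}w+\ip{z-w}{y-w}\big]-\zeta\ge\E_p\big[f(w)+\ip{z-w}{y-w}\big]-\eta-\zeta.
\]
The expression in the last bracket is convex in $w$. Jensen's inequality yields
\begin{equation}\label{eq:entry}
\ip{\alpha_z}y\ge f(w_z)+\ip{z-w_z}{y-w_z}-\eta-\zeta\qquad\text{for all }y\in\Delta_M.
\end{equation}

\paragraph{Step 3: rounding costs the square of the mesh.} Fix a query $y$, and let $\alpha^\star\in[-1,0]^M$ be a value vector with $f(y)=\ip{\alpha^\star}y$. For $g\in[-1,0]^M$, put $z=z(g)$ and $D=y-w_z$.

Since $g+y\in[-1,1]^M$, the definition of $z(g)$ gives $z=g+y+t\mathbf1+\rho$ for some scalar $t$ and some $\rho$ with $\|\rho\|_2^2\le M/(4q^2)$. We also have $\ip{\mathbf1}D=0$ and
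\[
f(w_z)\ge\ip{\alpha^\star}{w_z}=f(y)-\ip{\alpha^\star}D.
\]
Substituting into \eqref{eq:entry}, and then using $\|D\|_2^2+\ip\rho D\ge-\|\rho\|_2^2/4$, we obtain
\begin{align*}
\ip{\alpha_z}y&\ge f(y)+\ip{g-\alpha^\star}D+\|D\|_2^2+\ip\rho D-\eta-\zeta\\
&\ge f(y)+\ip{g-\alpha^\star}D-\frac M{16q^2}-\eta-\zeta.
\end{align*}
$\Lookup$ applies $\Cert$ to the map $g\mapsto-D$. Taking $u'=\alpha^\star$ in Lemma~\ref{lem:cert} gives $\E\ip{g-\alpha^\star}D\ge-\zeta$. So $\Lookup$ at $(h,s)$ has error at most
\[
\eta+2\zeta+\frac M{16q^2}\le\eta+\frac\epsilon H.
\]
Induction over the $H$ steps completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Time and memory.} The memory of $\mu^k$ is the index of its current entry, so it has at most $m_\epsilon$ states. The tables are filled at most $1+M+SAH(1+\log_2K)$ times, and each filling makes $SH|\cZ|$ calls to $\textsf{Fill}$.

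A call to $\Lookup$ only reads stored entries and does not recurse. Each call to $\textsf{Fill}$, and each episode, therefore consists of two nested levels of $\Cert$. In these calls $R=\cO(\sqrt K)$, by \eqref{eq:potential} below. So each takes $\poly(n,\log\frac K{\epsilon\delta})$ arithmetic operations.

All weights returned by $\Cert$ are dyadic with a common polynomial bound on their length. The vectors at step $h$ are linear combinations of those at step $h+1$ and of the rewards. Their coefficients are products of a bounded number of such weights and model entries. The length of a common denominator thus grows additively over the $H$ steps, and exact arithmetic uses polynomially many bits. This gives the stated running time.

\paragraph{Optimism.} For each $(h,s,a,b)$, we may regard the successive next states as an i.i.d.\ sequence drawn in advance. Let $\hat p$ be the frequency, among the first $N$ of them, of a state that has probability $p$. The Chernoff bound and the inequality $\mathrm{KL}(\hat p\,\|\,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give
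\[
\Pr\big[\sqrt{\hat p}-\sqrt p\ge\sqrt{\iota/N}\big]\le e^{-\iota}.
\]
Outside this event, $p\ge\hat p-2\sqrt{\hat p\,\iota/N}$. By a union bound, with probability at least $1-\delta/2$ we have $\lP\le\P$ entrywise at all times. Assume this from now on.

For a policy $\mu$, define $v^\mu\in[-1,0]^M$ by $v^\mu(i)=V^{\mu\times\nu^{(i)}}/H-1$, with $v^\mu(i)=0$ if no $i$th policy ever appears. In every episode, the model's value vector of $\mu$ is at least $v^\mu$ in each coordinate. For a policy that has appeared, this holds because the model lowers the weight of every partial trajectory and $\tilde r\le0$. For the other coordinates, the model value is zero. Proposition~\ref{prop:table} therefore gives
\begin{equation}\label{eq:opt}
\ip{v^\mu-\alpha^k(w)}w\le\epsilon\qquad\text{for all }\mu,\ k\text{ and }w\in\Delta_M.
\end{equation}

\paragraph{Forecasting.} In episode $k$, the inner product of $(U,W)$ with its increment is
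\[
\E_{w\sim p^k}\ip{U+W\alpha^k(w)}{e_{i_k}-w}\le1/2,
\]
by the choice of $p^k$. The increment has squared norm at most $2+1=3$. So at all times
\begin{equation}\label{eq:potential}
\|U\|_2^2+W^2\le4K.
\end{equation}
This bound does not depend on the confidence event.

Let $\bar v^k=\E_{w\sim p^k}\alpha^k(w)$, which is the model's value vector of $\mu^k$. Split $e_{i_k}$ as $w+(e_{i_k}-w)$ and apply \eqref{eq:opt} to the first part. With the final values of $U$ and $W$, every general policy $\mu$ satisfies
\begin{equation}\label{eq:forecast}
\sum_{k=1}^K\big(v^\mu(i_k)-\bar v^k(i_k)\big)\le\epsilon K+\ip{v^\mu}U-W\le\epsilon K+2\sqrt{(M+1)K}.
\end{equation}

\paragraph{The cost of optimism.} It remains to bound the sum of $\bar v^k(i_k)-v^{\mu^k}(i_k)$. Episodes in which $\nu^k$ is new contribute at most $\min\{M,K\}\le\sqrt{MK}$ in total.

For the other episodes, let $\lambda^k_h(s,a,b)=1-\sum_{s'}\lP_h(s'\mid s,a,b)$ be the missing mass in episode $k$. Since $\lP\le\P$, the model can be realized by running the true game and ending it after step $h$ with conditional probability $\lambda^k_h(s_h,a_h,b_h)$. Ending early raises the sum of $\tilde r$ by at most one. Hence
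\[
\bar v^k(i_k)-v^{\mu^k}(i_k)\le\E_{\mu^k\times\nu^k}\sum_{h=1}^H\lambda^k_h(s_h,a_h,b_h).
\]
Let $N^k_h(s,a,b)$ be the visit count before episode $k$. The current estimate uses at least half of these visits. By \eqref{eq:lcb} and Cauchy--Schwarz,
\[
\lambda^k_h(s,a,b)\le3\sqrt{\frac{S\iota}{\max\{1,N^k_h(s,a,b)\}}}+\frac1K.
\]
For each $h$, the sum of $\max\{1,N^k_h\}^{-1/2}$ along the realized trajectories is at most $3\sqrt{SAK}$. By the Azuma--Hoeffding inequality, replacing expectations with realized trajectories costs $\cO(H\sqrt{K\iota})$, except with probability $\delta/2$. Therefore
\[
\sum_{k=1}^K\big(\bar v^k(i_k)-v^{\mu^k}(i_k)\big)\le\sqrt{MK}+\cO\big(\sqrt{H^2S^2AK\iota}\big).
\]
Adding this to \eqref{eq:forecast} and multiplying by $H$ proves the regret bound. If $\lP=\P$, then $\lambda^k_h\equiv0$ and no confidence event is needed.\qed

\end{document}
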